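# Two Draws to Test, Three to Match: Independence Testing from Heterogeneous Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooled data often come from many sources that differ from one another and contribute a few observations each. We determine how many such sources are needed to test whether several discrete variables are independent under the average distribution. Let $n$ be the largest alphabet size, $m$ the product of the other sizes, and $\varepsilon$ the distance to be detected. With one draw per source the answer has order $nm/\varepsilon^2$, the cost of learning. With three draws it has the i.i.d. order $n^{2/3}m^{1/3}/\varepsilon^{4/3}+\sqrt{nm}/\varepsilon^2$. With two draws it has order $n^{3/4}m^{1/4}/\varepsilon^{3/2}+\sqrt{nm}/\varepsilon^2$, up to the square root of a logarithm in general and up to constants when $n\le\varepsilon^2m^3$ or $m$ is bounded. No constant depends on the number of variables. Two draws therefore match i.i.d. sampling unless one alphabet dominates, and they can be polynomially worse when one does. The upper bounds come from a weighted product of two tables of residuals. The two-draw lower bound uses exact polynomial identities to move the evidence of dependence from rare values to frequent ones, where sampling noise hides it.

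## 1 Introduction

A contingency table is often pooled over users, sites or time periods. Each source has its own distribution, and each is observed only a few times. The analyst wants to know whether the variables are independent in the pooled population. For i.i.d. data the cost of this question is known: an $n\times m$ table with $n\ge m$ needs order

$$R=\frac{n^{2/3}m^{1/3}}{\varepsilon^{4/3}}+\frac{\sqrt{nm}}{\varepsilon^2}\tag{1}$$

observations (Diakonikolas and Kane, 2016). The tests that attain this count coincidences between observations. Heterogeneity changes the number of coincidences even when the average distribution stays fixed, so their guarantees do not carry over.

Garg, Pabbaraju, Shiragur and Valiant (2023) introduced a model for this situation, with $k$ independent draws from each of $T$ arbitrary sources. They gave sublinear tests for identity with two draws and for closeness with three. They asked for the sample complexity of other natural properties, whether the i.i.d. dependence on $\varepsilon$ can be reached, and how far the number of draws can be reduced. We answer these questions for independence.

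The direct approaches are expensive. For $d$ variables, the squared Euclidean distance from the average to the product of its marginals has degree $2d$ in each source, so an unbiased estimate takes $2d$ draws per source. Picking sources at random simulates i.i.d. data, but only until some source is picked $k+1$ times, and this route needs about $R^{1+1/k}$ sources.

**What each draw buys.** Theorem 1 covers every $k$ and any number of variables.

- *One draw.* Testing costs as much as learning the whole table.
- *Two draws* (Proposition 2). A test that reuses one round of draws to choose its weights needs $O(n^{3/4}m^{1/4}/\varepsilon^{3/2}+\sqrt{nm}/\varepsilon^2)$ sources. This is the i.i.d. order whenever $n\le m/\varepsilon^2$, and in particular for any number of variables with equal alphabets.
- *The limit of two draws* (Proposition 6 and Lemma 7). No test improves on that bound by more than the square root of a logarithm.
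- *Three draws.* The order (1) is attained for all alphabets and all small $\varepsilon$.

**Outline.** Section 2 states the problem and the theorem. Section 3 gives the tests, and Section 4 develops the two-draw lower bound. The longer calculations are in Appendices A–C.

## 2 The problem

**Sources and tests.** Let $p_1,\dots,p_T$ be unknown distributions on $[n_1]\times\dots\times[n_d]$, where $d\ge2$ and every $n_a\ge2$. Put

$$\bar p=\frac1T\sum_tp_t,\qquad N=\prod_an_a,\qquad n=\max_an_a,\qquad m=N/n.$$

A test receives $k$ draws from each source. All draws are independent and are labeled by source. The test is *valid* if, for every list of sources,

- it accepts with probability at least $2/3$ when $\bar p$ is a product distribution, and
- it rejects with probability at least $2/3$ when $\|\bar p-q\|_1\ge\varepsilon$ for every product distribution $q$.

The individual sources need not be products in either case. Throughout, $c$, $C$ and all implied constants are absolute.

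**Theorem 1 (Sources needed to test independence).** *There are constants $c,C,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$.*

*(i) For $k=1$, a valid test exists if $T\ge CN/\varepsilon^2$, and none exists if $T\le cN/\varepsilon^2$.*

*(ii) For $k=2$, a valid test exists if*

$$T\ge C\Big(\frac{n^{3/4}m^{1/4}}{\varepsilon^{3/2}}+\frac{\sqrt N}{\varepsilon^2}\Big).$$

*None exists if*

$$T\le c\Big(\frac{n^{3/4}m^{1/4}}{\varepsilon^{3/2}\sqrt{\mathcal L}}+\frac{\sqrt N}{\varepsilon^2}\Big),\qquad \mathcal L=\min\Big\{\sqrt m,\ \log\Big(e+\frac n{\varepsilon^2m^3}\Big)\Big\}.$$

*(iii) For $k\ge3$, a valid test exists if $kT\ge CR$, and none exists if $kT\le cR$, with $R$ as in (1).*

The bounds in (ii) agree up to constants when $m$ is bounded, when $n\le\varepsilon^2m^3$, and when $n\le m/\varepsilon^2$.

**Two examples.** For an $m^2\times m$ table at fixed $\varepsilon$, one, two and three draws need $\Theta(m^3)$, $\Theta(m^{7/4})$ and $\Theta(m^{5/3})$ sources. For $d$ binary variables, one draw needs $\Theta(2^d/\varepsilon^2)$ sources and two draws need $\Theta(2^{d/2}/\varepsilon^2)$.

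## 3 A test that reuses its draws

Take $d\in\{2,3\}$ for now, and allow alphabets of size one. A *round* consists of one draw from every source. For a round with count table $X$ and marginal counts $R_1^X,\dots,R_d^X$, the table of residuals is

$$D^X=X-T^{1-d}R_1^X\otimes\dots\otimes R_d^X.$$

With two rounds $X,Y$ and thresholds $K_1,\dots,K_d$, the statistic is

$$Z=\sum_zW(z)D^X(z)D^Y(z),\qquad W(z)=\prod_a\frac{K_a}{K_a+R_a(z_a)}.$$

The marginal counts $R_a$ in the weights come from a third round if there is one, and from $X$ otherwise. Define the noise level $\sigma$ by

$$\sigma^2=T^{2-d}\prod_aK_a.$$

**Proposition 2 (Weighted residuals).** *Suppose $\max(1,T/n_a)\le K_a\le T$ for all $a$, and $K_a\ge\sigma$ for $a\ge2$. If the weights come from $X$, suppose also that $K_1\ge\sqrt\sigma$. There are constants $C_1,C_2$ such that, whenever*

$$\sigma\ge C_2\qquad\text{and}\qquad T^2\varepsilon^2\ge C_2N\sigma,\tag{2}$$

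*each of the following holds with probability at least $0.9$:*

- *$Z\le C_1\sigma$, if $\bar p$ is a product;*
- *$Z>C_1\sigma$, if $\bar p$ is at distance at least $\varepsilon/2$ from the product of its marginals.*

The proof is in Appendix A. Small thresholds reduce the noise, but they also make the weights sensitive to individual draws. That sensitivity is harmless when the weights have a round of their own. Otherwise it biases $Z$, and the condition $K_1\ge\sqrt\sigma$ keeps the bias under control.

*Proof of the upper bounds in Theorem 1.* The empirical distribution of one round has expected $\ell_1$ error at most $\sqrt{N/T}$. Thresholding its distance to the set of product distributions gives (i).

For $k\ge3$, split each source into $\lfloor k/3\rfloor$ identical sources with three draws each. It remains to treat $k\in\{2,3\}$, where the hypotheses give $T\ge C\sqrt N/\varepsilon^2$.

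*One large alphabet.* If $n\ge m$, merge all variables except the largest into one group, and take $d=2$ with sizes $n,m$. Put $K_2=T/m$ and

$$K_1=\max\{T/n,(T/m)^{1/3}\}\quad(k=2),\qquad K_1=\max\{T/n,1\}\quad(k=3).$$

Then $K_1\le K_2$, so $\sigma\le K_2$. For $k=2$ we also have $K_1^4\ge K_1K_2=\sigma^2$. The two choices give

$$\sigma=\max\{T/\sqrt N,(T/m)^{2/3}\}\quad\text{and}\quad\sigma=\max\{T/\sqrt N,(T/m)^{1/2}\}.$$

Condition (2) follows from the bounds on $T$ in (ii) and (iii), respectively.

*No large alphabet.* If $n<m$, form three groups: the longest initial run of variables with joint alphabet size at most $\sqrt N$, the next variable, and the rest. Each group has size at most $\sqrt N$. Let $K_a$ be $T$ divided by the size of group $a$. Then $\sigma=T/\sqrt N\le K_a$, and (2) holds.

*Within the groups.* With probability at least $0.9$, the empirical marginal of every group of size at most $\sqrt N$ has error at most $\varepsilon/20$. Reject if one of these empirical marginals is farther than $\varepsilon/20$ from the product distributions, or if $Z>C_1\sigma$.

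If $\bar p$ is $\varepsilon$-far from every product, then either it is $\varepsilon/2$-far from the product of its group marginals, or some group marginal is $\varepsilon/6$-far from every product. So the test is correct with probability at least $0.8$ under both hypotheses. ∎

## 4 Why two draws are not enough

View the domain as a table with $n$ rows, indexed by the largest variable, and $m$ columns. Our null instances are uniform within every row, so they are products in all $d$ variables. Row $n$, the *anchor*, is always uniform and absorbs unused mass.

Pair the columns, leaving one over if $m$ is odd. A random sign vector $s$ puts $(1,-1)$ or $(-1,1)$ on each pair, independently and fairly, and $0$ on the leftover column. Every row other than the anchor has its own sign vector.

The alternative will tilt many light rows along their sign vectors. We cancel the resulting evidence exactly, using a few heavier rows, until all that remains of it lies in rows with about $L$ draws.

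### 4.1 Sources as polynomials

Fix a row and its vector $s$. A source of *type* $(\alpha,\beta)$, with $|\beta|\le\alpha\le1$, gives mass $(\alpha+\beta s_j)/m$ to column $j$ of this row and spreads the rest uniformly over the anchor. Write $*$ for an anchor draw, whose column carries no information, and $[*]$ for the point mass at $*$. The two draws have law

$$\big((1-\alpha)[*]+\alpha\,\mathrm{unif}+\beta f\big)^{\otimes2},\qquad f=s/m.$$

This is quadratic in the type. We represent it by

$$g(\alpha,\beta)=1+\alpha x+\beta\xi+\alpha^2y+\alpha\beta z+\beta^2\zeta,$$

where $1$ stands for the blank pair $(*,*)$ and the five indeterminates stand for the other coefficients. In particular, $\xi$ stands for $f\otimes[*]+[*]\otimes f$, and $\zeta$ for $f\otimes f$.

A *configuration* consists of one *lead* source and finitely many *pool* sources at the row. Its *size* is its number of sources. It is *balanced* if their values of $\beta$ sum to zero. Its *record* is the lead's pair of draws, together with the multiset of nonblank pairs drawn by the pool sources.

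Write $g'$ for $g$ with primed indeterminates, and represent a configuration by

$$g'(\alpha_0,\beta_0)\prod_{t\ge1}g(\alpha_t,\beta_t).$$

For each $s$, substituting the coefficient measures and reading products of pool factors as convolutions is a linear map. It sends this polynomial to the law of the record. Polynomial identities therefore give identities between signed measures on records. A *pool configuration* is one whose lead has type $(0,0)$, so its polynomial has no primed variables.

Let $\mathcal N\subset\mathbb R[x,\xi,y,z,\zeta]$ be the linear span of the balanced pool configurations. It is an algebra. Let $\mathcal I$ be its ideal of elements with constant term zero.

**Lemma 3 (The algebra of two draws).**

*(i) $\zeta-\xi^2/2\in\mathcal I$.*

*(ii) The algebra $\mathcal N$ is generated by finitely many balanced pool configurations $M_1,\dots,M_h$, and we may take $M_1=g(1/2,0)$.*

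*(iii) $\zeta\mathcal I\subset\mathcal I+\xi\mathcal I$.*

*Proof.* Expand $\log g(\alpha,\beta)=\sum_{i+j\ge1}\ell_{ij}\alpha^i\beta^j$ as a formal series. We first show that $\mathcal N$ is generated by the $\ell_{ij}$ with $(i,j)\ne(0,1)$.

Give $x,\xi$ degree one and $y,z,\zeta$ degree two, so that $\ell_{ij}$ is homogeneous of degree $i+j$. In the logarithm of a balanced product, the coefficient of $\ell_{01}$ is zero. Exponentiating shows that each homogeneous part of the product is a polynomial in the other $\ell_{ij}$.

Conversely, $g(\alpha_1,\beta_1)g(\alpha_2,\beta_2)g(\alpha_3,-\beta_1-\beta_2)$ belongs to $\mathcal N$ on an open set of parameters. So do all its coefficients as a polynomial in the parameters, and hence all coefficients of its logarithm. In that logarithm, $\alpha_1^i\beta_1^j$ has coefficient $\ell_{ij}$ for $i\ge1$, and $\beta_1\beta_2^{j-1}$ has coefficient $(-1)^jj\ell_{0j}$ for $j\ge2$.

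Direct expansion gives

$$\ell_{10}=x,\quad \ell_{20}=y-\tfrac12x^2,\quad \ell_{11}=z-x\xi,\quad \ell_{02}=\zeta-\tfrac12\xi^2,\quad \ell_{03}=-\tfrac16\xi^3-\xi\ell_{02}.$$

This proves (i). It also shows that $1,\xi,\xi^2$ span the whole polynomial ring as a module over the Noetherian ring generated by these five elements. The submodule $\mathcal N$ is then finitely generated, and so it is a finitely generated algebra. Each generator is a combination of finitely many balanced configurations, which proves (ii).

For (iii), put $\mathcal J=\mathcal I+\xi\mathcal I$, an $\mathcal N$-module. It suffices to show $\zeta\ell_{ij}\in\mathcal J$ for $(i,j)\ne(0,1)$. With $E=\alpha\partial_\alpha+\beta\partial_\beta$, we have $g\,E\log g=Eg$, and the right side is quadratic in $(\alpha,\beta)$. For $q=i+j\ge1$, the coefficient of $\alpha^i\beta^{j+2}$ gives

$$q(\zeta\ell_{ij}+z\ell_{i-1,j+1}+y\ell_{i-2,j+2})+(q+1)(\xi\ell_{i,j+1}+x\ell_{i-1,j+2})+(q+2)\ell_{i,j+2}=0,$$

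where terms with a negative index vanish. Since $x,y\in\mathcal I$ and $z\in\mathcal J$, this settles $q\ge2$. For $(i,j)=(1,0)$ it gives $\zeta x+z\xi\in\mathcal J$. But $z\xi=\xi\ell_{11}+2x\zeta-2x\ell_{02}$, so $3\zeta x\in\mathcal J$. ∎

### 4.2 Moving the evidence

Think of a signed combination $H$ of configurations as the difference between an alternative and a null. We may add arbitrary configurations to the alternative and balanced ones to the null. Accordingly, write $H\to\widetilde H$, and call it a *move*, if

$$\widetilde H-H=A_1-A_0,$$

where $A_1$ is a nonnegative combination of configurations and $A_0$ is a nonnegative combination of balanced configurations.

Countable combinations are allowed, and equality means equality of signed measures on records for every $s$. The *weight* of the move is the sum of the coefficients in $A_0$ and $A_1$. Its *cost* is the same sum with each coefficient multiplied by the size of its configuration.

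Moves can be composed, added and scaled by positive numbers. A move can also be multiplied by a mixture of balanced configurations, provided that at most one factor uses the lead. Here and below a *mixture* has total mass one. Such a multiplication raises the cost by at most the weight times the mean size of the mixture.

**Lemma 4 (First-order terms).** *Let $\rho$ be a mixture of balanced configurations with mean size $r$. Let $P_0,P_1$ be signed combinations with $|P_0|,|P_1|\le b\rho$ coefficientwise. For $0<\delta\le1/2$,*

$$0\to P_0+\xi P_1+3b\delta\,\zeta\rho$$

*with weight $O(b/\delta)$ and cost $O(br/\delta)$. In particular, $0\to\zeta\rho$ with weight $O(1)$ and cost $O(r)$.*

*Proof.* Expansion gives

$$2g(\delta,\pm\delta)+g(2\delta,\mp\delta)-2g(\delta,0)-g(2\delta,0)=\pm\delta\xi+3\delta^2\zeta.$$

Only balanced terms have negative coefficients. Multiply the two identities by $(b\rho\pm P_1)/(2\delta)$, respectively, and add them. Then add $P_0$, which is a combination of balanced configurations. ∎

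Lemma 3(iii) says that changing the balanced background of $\zeta$ produces only terms of the form $P_0+\xi P_1$. To keep these terms small, we randomize the background. Put

$$u_r=\prod_{a=1}^h\frac{1+M_a+\dots+M_a^{r-1}}r,\qquad \rho_j=\frac78\sum_{i\ge0}8^{-i}u_{2^{j+i}}.$$

When comparing coefficients, we treat the $M_a$ as free variables. The mixture $\rho_j$ has mean size $O(2^j)$ and mean squared size $O(4^j)$, and $\rho_{j+1}\le8\rho_j$.

**Lemma 5 (Changing the background).** *For $j,j'\ge0$ with $|j-j'|=1$, and for $0<\delta\le1/2$,*

$$\zeta\rho_j\to(1+C\delta)\,\zeta\rho_{j'}\quad\text{with weight }O(1/\delta)\text{ and cost }O(2^j/\delta),\tag{3}$$

$$\zeta\rho_j\to2\zeta M_1^{2^j}\rho_j\quad\text{with weight }O(1)\text{ and cost }O(2^j).\tag{4}$$

*Proof.* We claim that there is a fixed power of two $D\ge2$ such that, for $v\in\{0,1\}^h$ and $0\le t\le r$,

$$\zeta(M^{tv}-1)u_r=P_0+\xi P_1,\qquad |P_0|,|P_1|\le Cu_{Dr}.\tag{5}$$

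It is enough to obtain coefficients $O(r^{-h})$ and exponents $O(r)$. Since

$$M^{tv}-1=(M^{t(v+\mathbf 1)}-1)-M^{tv}(M^{t\mathbf 1}-1),$$

we need only treat $\zeta(M^{tw}-1)u_r$ with $w\in\{1,2\}^h$.

The elements $M_a-1$ generate the ideal $\mathcal I$. By Lemma 3(iii), there are fixed polynomials $P_{0a},P_{1a}$ in $M$ with $\zeta(M^w-1)=\sum_a(M_a-1)(P_{0a}+\xi P_{1a})$. Hence

$$\zeta(M^{tw}-1)u_r=\sum_a(P_{0a}+\xi P_{1a})\Big[(M_a-1)u_r\sum_{0\le i<t}M^{iw}\Big].$$

The polynomial $(M_a-1)u_r$ is $r^{-h}$ times the difference of two faces of a box, and the $a$th exponent is constant on each face. Because $w_a\ge1$, the $t$ translates of one face are disjoint. So the bracket has coefficients at most $r^{-h}$ in absolute value, and exponents $O(r)$. This proves (5).

Next, $u_{2r}-u_r$ is the average of $(M^{rv}-1)u_r$ over $v\in\{0,1\}^h$. Sum (5) with the weights that define $\rho_j$. Both $\zeta(\rho_{j+1}-\rho_j)$ and $\zeta(M_1^{2^j}-1)\rho_j$ then have the form $P_0+\xi P_1$, with $|P_0|$ and $|P_1|$ bounded by each of $b\rho_j$ and $b\rho_{j+1}$ for a constant $b\ge1$.

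Lemma 4 now gives (3) in both directions. With $\delta=1/(6b)$, it also gives $0\to\zeta M_1^{2^j}\rho_j-\tfrac12\zeta\rho_j$. Doubling this move gives (4). ∎

**Proposition 6 (Transport).** *There is a fixed finite mixture $\nu$ of balanced configurations with the following property. For integers $0\le j_0,j_1\le J$ and $L=2^J$, there is $\gamma\in(0,C]$ such that*

$$\zeta'u_{2^{j_1}}\ \to\ \gamma\,\xi^2M_1^L\rho_{j_0}\nu$$

*with weight $O(2^{J-j_1}+(J-j_0+1)^2)$ and cost $O(L(J-j_0+1)^2)$.*

*Proof.* *From the lead to the pool.* The configuration $g'(\alpha_1,\beta)g(\alpha_2,-\beta)$ is balanced on an open set of parameters. Its coefficients of $\beta$ and $\beta^2$ at $\alpha_1=\alpha_2=0$ are $\xi'-\xi$ and $\zeta'-\xi'\xi+\zeta$. These are therefore finite combinations of balanced configurations. Now

$$\zeta-\zeta'=(2\zeta-\xi^2)-(\zeta'-\xi'\xi+\zeta)-\xi(\xi'-\xi).$$

Lemmas 3(i) and 4 give $\zeta'\to C\zeta\nu$ for a fixed mixture $\nu$, with weight and cost $O(1)$. Multiply by $u_{2^{j_1}}$. Since $u_{2^{j_1}}\le\frac87\rho_{j_1}$, the last statement of Lemma 4 takes us to a constant multiple of $\zeta\rho_{j_1}\nu$. So far the weight is $O(1)$ and the cost is $O(2^{j_1})$.

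*Up.* Apply (3) for $j=j_1,\dots,J-1$ with $\delta_j=\frac12\,2^{(j-J)/2}$. The product of the factors $1+C\delta_j$ is bounded. The total weight is $O(2^{J-j_1})$, and the cost is $O(\sum_j2^j/\delta_j)=O(L)$. Then apply (4) to insert the factor $M_1^L$.

*Down.* Keeping that factor, apply (3) from $J$ down to $j_0$ with $\delta=1/(2(J-j_0+1))$. The product of the factors is again bounded. The weight is $O((J-j_0+1)^2)$, and the cost is $O(L)$ times that bound.

Finally, replace $\zeta$ by $\xi^2/2$ using Lemma 3(i), with weight $O(1)$ and cost $O(L)$. ∎

### 4.3 What is left to see

The upward steps put the evidence in a noisy row. The downward steps remove most of the sources that depend on $s$, so the test does not know in which direction to look.

**Lemma 7 (Hiding).** *Let $\mathsf B$ be the law of the record of $M_1^{L+2}\rho_{j_0}\nu$, and let $\mathsf H$ be the signed measure of $\xi^2M_1^L\rho_{j_0}\nu$, both averaged over $s$. Then*

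$$\int\Big(\frac{d\mathsf H}{d\mathsf B}\Big)^2d\mathsf B\le\frac C{L^2}\min\Big\{1,\frac{4^{j_0}+m}{m^2}\Big\}.$$

*Proof.* Enlarge the record under $\mathsf B$ in two ways. List the outcomes $o_1,\dots,o_{L+2}$ of the sources in the factor $M_1^{L+2}$. Also reveal the configuration drawn from $\rho_{j_0}\nu$, all its draws, and the signs of the $V$ column pairs that those draws hit. Call this second part $\mathcal O$.

We have $\mathbb EV^2=O(4^{j_0})$. Given $\mathcal O$, the unrevealed signs are independent and fair. The $o_a$ are independent of each other and of $(s,\mathcal O)$.

The density $\phi_s$ of $\xi$ with respect to $M_1$ equals $4s_j$ at $(j,*)$ and $(*,j)$, and is zero elsewhere. Thus, for fixed $s,\tilde s$,

$$\mathbb E\phi_s=0,\qquad \mathbb E\phi_s\phi_{\tilde s}=8\langle s,\tilde s\rangle/m.$$

Let $\Phi_s$ be the average of $\phi_s(o_a)\phi_s(o_b)$ over $a<b$. Then $d\mathsf H/d\mathsf B$ is the conditional mean of $\Phi_s$ given the record. Let $\tilde s$ be a conditionally independent copy of $s$ given $\mathcal O$. By Jensen's inequality, the integral is at most

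$$\mathbb E\,\Phi_s\Phi_{\tilde s}=\frac{64\,\mathbb E\langle s,\tilde s\rangle^2}{m^2\binom{L+2}2}.$$

Finally, $\mathbb E\langle s,\tilde s\rangle^2\le\min\{m^2,\,4\mathbb EV^2+2m\}$. ∎

**Where the exponents come from.** Ignore logarithms. Tilting each light row by $\varepsilon T/n$ produces $S=\varepsilon^2T^2/n$ units of $\zeta'$. Transport uses about $SL$ sources, and hiding needs $S\lesssim mL^2$. Both are possible when $T\lesssim n^{3/4}m^{1/4}/\varepsilon^{3/2}$. Appendix B turns this calculation into two priors and completes the proof.

## 5 Related work

**Independence with i.i.d. samples.** Sublinear independence testing began with Batu et al. (2001), and was developed by Levi, Ron and Rubinfeld (2013) and Acharya, Daskalakis and Kamath (2015). Diakonikolas and Kane (2016) found the order (1). Our weights are a smooth form of their flattening, related to the normalized statistic of Chan et al. (2014). The reduction to three groups of variables is also theirs. The lower bound in Theorem 1(iii) is the known i.i.d. bound. Appendix C includes a short proof, following Paninski (2008) and Diakonikolas and Kane, to show that its constant does not depend on $d$.

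**Lower-bound methods.** Hiding light elements among heavy ones goes back to Batu et al. (2013) and Valiant (2011). Moment matching is a standard way to construct indistinguishable priors (Wu and Yang, 2016), and the fact that $k$ draws reveal only $k$ moments of a source is central to Tian, Kong and Valiant (2017). Here the null imposes an exact linear constraint across sources, and Lemma 3 supplies identities that respect it. The finiteness step in that lemma is the classical Noether argument from invariant theory.

**The closest work.** The model is due to Garg et al. (2023), as is the use of two draws per source to estimate a squared norm of the average without bias. On a domain of size $N$, they test identity with $O(\sqrt N/\varepsilon^2+1/\varepsilon^4)$ sources and two draws. They test closeness with $O(N^{2/3}/\varepsilon^{8/3})$ sources and three draws, using the third to separate heavy from light elements. They also prove the one-draw learning bound, and our one-draw lower bound builds on their use of point masses. They do not treat independence, and their two-draw lower bound applies only to tests that discard the source labels. Ours applies to every test. Aliakbarpour and Silwal (2020) study a different problem with many sources, in which the hypotheses concern each source individually.

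## 6 Discussion

Three draws per source remove the cost of heterogeneity for independence testing, however many variables there are. Two draws do the same when the alphabets are comparable. The third draw matters when one variable has so many values that its marginal cannot be learned. The test must then decide from the data which values are frequent, and with two draws that decision interferes with the measurement.

One gap remains. For two draws, when $m$ is unbounded and $n$ is much larger than both $\varepsilon^2m^3$ and $m/\varepsilon^2$, our bounds can differ by the factor $\sqrt{\mathcal L}$. It comes from the downward steps of Proposition 6, and we do not know which bound is sharp there. All statements concern constant error probability.

## Appendix A. Proof of Proposition 2

Write $U\lesssim_Pb$ if, for every $\gamma>0$, we have $|U|\le C_\gamma b$ with probability at least $1-\gamma$, where $C_\gamma$ depends only on $\gamma$. For arrays, write $\langle A,B\rangle_w=\sum_zw(z)A(z)B(z)$ and $\|A\|_w^2=\langle A,A\rangle_w$.

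Let $\lambda=T\bar p$, with marginals $r_a$, and put

$$\pi=\bigotimes_{a\ge2}\frac{r_a}T,\qquad\mu=r_1\otimes\pi,\qquad\Delta=\lambda-\mu,$$

$$w_a=\frac{K_a}{K_a+r_a},\qquad w=\bigotimes_aw_a,\qquad Q=\|\Delta\|_w^2.$$

We have $1\le\sigma\le T$, $w\mu\le\sigma^2/T$ and $w|\Delta|\le\sqrt Q$. Consequently,

$$\sum w\mu^2\le\sigma^2,\qquad w(\lambda+\mu)\le2\sigma+\sqrt Q,\qquad\sum w^2(\lambda+\mu)^2\le8\sigma^2+2Q.\tag{6}$$

Decompose $D^X=\Delta+F^X-G^X$, and likewise $D^Y$, where

$$F^X=X-\lambda-(R_1^X-r_1)\otimes\pi,\qquad G^X=R_1^X\otimes\Big(\bigotimes_{a\ge2}\frac{R_a^X}T-\pi\Big).$$

For a fixed array $f$, the sum $\sum fF^X$ is a centered sum over the draws of the function $f(z)-\sum_j\pi(j)f(z_1,j)$. Independence and Jensen's inequality give

$$\mathbb E\Big(\sum fF^X\Big)^2\le2\sum(\lambda+\mu)f^2.\tag{7}$$

### A.1 Moments of the weights

Write $W(z)=w(z)\prod_a(1+\eta_a(z_a))$, where $1+\eta_a=(K_a+r_a)/(K_a+R_a)$. For each fixed $q\ge1$, also conditionally on any single draw,

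$$\mathbb E(1+\eta_a(i))^{\pm q}\le C_q,\qquad\mathbb E|\eta_a(i)|^q\le C_qK_a^{-q/2}.\tag{8}$$

To see this, drop the indices. The ratio $1+\eta$ is always at most $1+r$. It is at most $2$ unless $R<r/2$, which has probability at most $e^{-cr}$ when $r>4$. This bounds its positive moments. Bernstein's inequality gives $\|R-r\|_q\le C_q\sqrt{1+r}$. The remaining bounds follow from

$$\eta=(1+\eta)\frac{r-R}{K+r},\qquad\frac1{1+\eta}=1+\frac{R-r}{K+r}.$$

Next, let $V$ count the draws of one round that fall in a fixed set, and let $v=\mathbb EV$. Suppose $\Gamma\ge0$ has second moment at most $\gamma^2$ conditionally on any single draw of that round. Then

$$\mathbb E\,\Gamma V\le\gamma v,\qquad\mathbb E\,\Gamma(V-v)^2\le C\gamma v.\tag{9}$$

For the first bound, expand $V$ as a sum of indicators and condition on the corresponding draw. For the second with $v\ge1$, use Cauchy–Schwarz and $\mathbb E(V-v)^4\le4v^2$. For $v<1$, use $(V-v)^2\le V^2+v$ and expand one factor of $V$. The conditional second moment of the other factor is at most $5$.

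In particular,

$$\mathbb E\eta_a(i)^2\le\frac{Cr_a(i)}{K_a^2},\qquad\mathbb E\,\Gamma|F^X(z)|+\mathbb E\,\Gamma F^X(z)^2\le C\gamma(\lambda+\mu)(z).\tag{10}$$

By (8) and Hölder's inequality, we may take for $\Gamma$ any product of a bounded number of the factors in (8).

### A.2 The estimated marginals

Put $U_a=w_a\max(1,1+\eta_a)^2$ and $U=\bigotimes_aU_a$. Then $U\ge\max(w,W,W^2/w)$, and (8) gives $\|\Delta\|_U^2\lesssim_PQ$. By (9),

$$\mathbb E\sum_iU_a\big((R_a^X)^2+r_a^2\big)\le CK_aT,\qquad\mathbb E\sum_iU_a(R_a^X-r_a)^2\le CT.$$

The same bounds hold for $Y$.

Telescope $G^X$ into $d-1$ tensors, one for each $b\ge2$. Each is $T^{1-d}$ times a product with factor $R_b^X-r_b$ in position $b$, and with $R_a^X$ or $r_a$ in the other positions. Its $U$-norm factors over positions. Markov's inequality, applied to each factor, gives

$$\|G^X\|_U^2+\|G^Y\|_U^2\lesssim_P\sum_{b\ge2}\frac{\sigma^2}{K_b}\le2\sigma.\tag{11}$$

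### A.3 Reusing a round

We claim that every fixed array $A$ satisfies

$$\mathbb E|\langle F^X,A\rangle_W|\le C\|A\|_w\big(\sigma^{1/2}+Q^{1/2}\sigma^{-1/4}\big).\tag{12}$$

Note that $Q^{1/4}\le\sigma^{1/2}+Q^{1/2}\sigma^{-1/4}$. If the weights come from a third round, condition on them and use (6)–(8).

Otherwise expand $W=w\sum_{S\subset[d]}\prod_{a\in S}\eta_a$. The term $S=\varnothing$ is handled by (6) and (7). The remaining terms fall into three cases.

*Cells with $\lambda>2\mu$.* Here $\lambda+\mu\le3|\Delta|$. Every $K_a$ is at least $\sqrt\sigma$, so (8) and (10) bound the contribution of each $S\ne\varnothing$ by

$$C\sigma^{-1/4}\sum w|A||\Delta|\le C\sigma^{-1/4}\|A\|_w\sqrt Q.$$

*Other cells, with $|S|\ge2$.* Here $\lambda+\mu\le3\mu$. Take distinct $a,b\in S$. By (8), (10) and (6), the contribution is at most

$$\frac C{\sqrt{K_aK_b}}\sum w|A|\mu\le\frac{C\sigma}{\sqrt{K_aK_b}}\|A\|_w\le C\|A\|_w,$$

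since $\sigma^2\le K_aK_b$.

*Other cells, with $S=\{a\}$.* Group the cells by the value $i$ of $z_a$, and apply Cauchy–Schwarz and (7) to each group. The contribution is at most

$$\sum_i\|\eta_a(i)\|_2\Big(6\sum_{z_a=i}w^2A^2\mu\Big)^{1/2}\le C\Big(\frac T{K_a^2}\Big)^{1/2}\Big(\frac{\sigma^2}T\Big)^{1/2}\|A\|_w\le C\sqrt\sigma\,\|A\|_w.$$

This proves (12).

### A.4 The statistic

Put $A^X=\Delta-G^X$ and $A^Y=\Delta-G^Y$. Both have squared $U$-norm $\lesssim_PQ+\sigma$, and

$$Z=\langle A^X,A^Y\rangle_W+\langle F^X,A^Y\rangle_W+\langle A^X+F^X,F^Y\rangle_W.$$

By (11), the first term differs from $\|\Delta\|_W^2$ by an amount $\lesssim_P\sigma+\sqrt{\sigma Q}$. For the second, $A^Y$ is independent of $(X,W)$, so (12) applies conditionally on $Y$. Given $(X,W)$, the third has mean zero and variance at most

$$4(2\sigma+\sqrt Q)\|A^X\|_U^2+4\sum W^2(F^X)^2(\lambda+\mu).$$

By (10) and (6), the last sum has mean $O(\sigma^2+Q)$. Altogether,

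$$Z-\|\Delta\|_W^2\lesssim_P\sigma+\sqrt{\sigma Q}+Q\sigma^{-1/4}.\tag{13}$$

Under the null $\Delta=0$, and (13) determines $C_1$.

Under the alternative, $\sum1/w=\prod_a(n_a+T/K_a)\le8N$, so Cauchy–Schwarz gives $Q\ge T^2\varepsilon^2/(32N)$. It also gives

$$Q^2\le\|\Delta\|_W^2\sum\frac{w^2}W\Delta^2.$$

The last sum has mean $O(Q)$ by (8), so $\|\Delta\|_W^2\ge cQ$ with probability at least $0.95$. For large $C_2$, condition (2) makes both $\sigma$ and $Q/\sigma$ large. Then (13) gives $Z\ge cQ/2>C_1\sigma$ with probability at least $0.9$. ∎

## Appendix B. The two-draw lower bound

### B.1 Distance from independence

Suppose row $i$ of a distribution $p$ is $(a_i+b_is^{(i)})/m$, with $b_n=0$ and $a_n\ge1/4$. Then every product distribution $q$ satisfies

$$\|p-q\|_1\ge\frac1{15}\sum_i|b_i|.\tag{14}$$

Indeed, write $q=q_1\otimes q_2$ over rows and columns, and let $\eta=\|p-q\|_1$. Then $\|p-a\otimes q_2\|_1\le2\eta$. The anchor row gives $\|q_2-\mathrm{unif}\|_1\le8\eta$. Since $\|s^{(i)}\|_1\ge2m/3$,

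$$\tfrac23\sum_i|b_i|\le\|p-a\otimes\mathrm{unif}\|_1\le10\eta.$$

### B.2 Parameters

We give one argument for two choices of parameters:

$$(m_*,\kappa)=\Big(m,\ \log\Big(e+\frac n{\varepsilon^2m^3}\Big)\Big)\qquad\text{or}\qquad(m_*,\kappa)=(1,1).$$

Put

$$\Lambda=\Big(\frac n{m_*\varepsilon^2}\Big)^{1/4},\qquad T_*=\frac{m_*\Lambda^3}{\sqrt\kappa},\qquad T=\theta T_*.$$

The larger of the two values of $T_*$ is the first term of the lower bound in Theorem 1(ii). We show that no valid test exists when $\theta$ is below a small constant.

By Appendix C.1, we may assume $T\ge c_0\sqrt N/\varepsilon^2\ge4$. Taking $\theta\le c_0$ then gives $T_*\ge\sqrt{nm_*}/\varepsilon^2$, that is,

$$\kappa^2\le n\varepsilon^2/m_*.\tag{15}$$

In particular, $\Lambda\ge1$.

Let $L=2^J$ be the least power of two that is at least $\max(1,\Lambda\kappa^{-3/2})$. Since $\kappa\le\log(e+\Lambda^4)$, we have $L\asymp\Lambda\kappa^{-3/2}$. For the first choice of parameters, let $2^{j_0}$ be the largest power of two not exceeding $\min(L,\sqrt m)$. For the second, let $j_0=J$. In both cases $J-j_0+1=O(\kappa)$, and the bound in Lemma 7 is $O(1/(m_*L^2))$.

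We use $G$ disjoint blocks of $B$ rows each, where

$$G=\min(\lfloor T/4\rfloor,n-1),\qquad B=\Big\lfloor\frac{n-1}G\Big\rfloor,\qquad a=\frac{30\varepsilon T}{GB},\qquad S=GBa^2.$$

Since $GB\asymp n$, we have $S\asymp\theta^2m_*\Lambda^2/\kappa$. Therefore

$$SL\kappa^2=O(\theta T),\qquad\frac S{\kappa^2m_*L^2}=O(\theta^2),\qquad\frac{S\kappa^2}G=O(\theta).\tag{16}$$

The third estimate follows from the first when $G=\lfloor T/4\rfloor$, and from (15) when $G=n-1$. Also $aB\le1$: in the first case $aB\le240\varepsilon$, and in the second $B=1$ and $a^2=S/G=O(\theta)$.

Finally, let $2^{j_1}$ be the largest power of two not exceeding

$$\min\{L,\max(1,\sqrt\theta\,T/G)\}.$$

For small $\theta$, the inequality $j_1>0$ forces $G=n-1$, and hence $B=1$.

### B.3 The priors

Each block has one lead source. The other $T-G$ sources form a common pool. The blocks are drawn independently, and each is either light or heavy.

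In a *light* block, the lead gives mass $a$ to every row of the block and the rest to the anchor. Under the null these rows are uniform. Under the alternative, row $i$ has column distribution $(1\pm s^{(i)})/m$, with an additional independent fair sign for each row. If $j_1>0$, the block's single row also receives pool sources drawn from $u_{2^{j_1}}$. Call the two priors $\mathrm{Light}_0$ and $\mathrm{Light}_1$.

In a *heavy* block, one uniformly chosen row receives a configuration, whose lead is the block's lead. The other rows are empty. We identify a combination of configurations with the corresponding combination of heavy blocks.

Put $b=Ba^2=S/G$. Averaging over the additional signs removes all linear and cross terms from the lead's two-draw law. At the level of records, therefore,

$$\mathrm{Light}_1-\mathrm{Light}_0=b\,\zeta'u_{2^{j_1}}.$$

Let $A_1-A_0$ be the move of Proposition 6. Its two ends have total mass zero, so $A_0$ and $A_1$ have equal mass. Define the block priors, with a common normalizer $Z_*$, by

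$$\Pi_v=\frac1{Z_*}\Big(\mathrm{Light}_v+bA_v+b\kappa^2M_1^{L+2}\rho_{j_0}\nu\Big),\qquad v\in\{0,1\}.$$

*Most blocks are light.* We have $2^{J-j_1}\le1+2LG/(\sqrt\theta\,T)$. Proposition 6 and (16) give

$$Z_*-1=O\big(b(2^{J-j_1}+\kappa^2)\big)=O(\sqrt\theta).$$

By Markov's inequality, at least half the blocks are light with probability $1-O(\sqrt\theta)$.

*The pool is large enough.* The expected number of pool sources requested is

$$O\big(SL\kappa^2+G(2^{j_1}-1)\big)=O(\sqrt\theta\,T).$$

So at most $T/4$ are requested with probability $1-O(\sqrt\theta)$. On that event, place them at uniformly random distinct positions in the pool, and make every unused source uniform on the anchor. The anchor then has mass at least $1/2$ under $\bar p$.

*The hypotheses hold.* Under $\Pi_0$, every row is uniform and $\bar p$ is a product. Under $\Pi_1$, if at least half the blocks are light, (14) puts $\bar p$ at distance at least $GBa/(30T)=\varepsilon$ from every product.

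*The records are close.* The difference between the two laws of a block's record is exactly $b\gamma\mathsf H/Z_*$, averaged over the rows of the block. The null law dominates $b\kappa^2\mathsf B/Z_*$, averaged in the same way. Convexity and Lemma 7 bound the chi-square divergence for one block by

$$O\Big(\frac b{\kappa^2m_*L^2}\Big).$$

By independence and (16), the divergence for all $G$ blocks is $O(\theta^2)$. Their total variation distance is therefore $O(\theta)$.

When the pool is large enough, the test's entire input can be simulated from the records, by the same rule under both hypotheses. Place the nonblank pool pairs at uniformly random pool positions, fill the other positions with blank pairs, and replace every $*$ by an independent uniform anchor cell. A valid test would thus distinguish the two laws of the records with advantage at least $1/3-O(\sqrt\theta)$. This is impossible for small $\theta$. ∎

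## Appendix C. The other lower bounds

### C.1 Identical sources

When all sources are equal, the test sees $T'=kT$ i.i.d. draws. We show that it needs $T'\ge cR$. This gives the lower bound in (iii), and the term $\sqrt N/\varepsilon^2$ for $k\le2$.

Put $\tau=100T'$, and construct a random measure whose anchor row is uniform with mass one. Each other row is independently of one of two kinds.

- With probability $\gamma$ it is uniform with mass $1/\tau$.
- Otherwise it has mass $\omega/(n-1)$. Its column distribution is uniform under the null and $(1+\eta s)/m$ under the alternative.

We will take $\omega,\eta\le1$, $\omega\eta=120\varepsilon$ and $\gamma\le\min\{1/100,T'/(n-1)\}$. With probability at least $0.97$, the total mass is at most $4$ and at least half of these rows are of the second kind. By (14), the normalized alternative is then $\varepsilon$-far from every product.

Observe independent Poisson counts whose means are $\tau$ times the cell masses. With probability at least $0.98$, they supply $T'$ draws from the normalized measure. It therefore suffices to make the chi-square divergence of the counts small. Put $t=\tau\omega/(n-1)$, and note that independent sign vectors satisfy $\mathbb Ee^{v\langle s,\tilde s\rangle}\le e^{mv^2}$.

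*The second term of (1).* Take $\gamma=0$ and $\omega=1$. For one row,

$$1+\chi^2=\mathbb E\exp\{t\eta^2\langle s,\tilde s\rangle/m\}\le\exp(t^2\eta^4/m).$$

The exponents sum to $O(T'^2\varepsilon^4/N)$, which is small when $T'\le c\sqrt N/\varepsilon^2$.

*The first term of (1).* We may assume that this term is the larger one. It is then at most $n$. For $T'$ at most a small multiple of it, take $\eta=1$ and $\gamma=T'/(n-1)\le1/100$, so that $t\le1$. Bound the null law of a row from below by its component of the first kind, and condition on the number $j$ of draws in the row. This gives

$$\chi^2\le\frac{e^{1-2t}}\gamma\sum_{j\ge0}\frac{t^{2j}}{j!}\Big\{\mathbb E\Big(1+\frac{\langle s,\tilde s\rangle}m\Big)^j-1\Big\}\le\frac e\gamma\big(e^{t^4/m}-1\big).$$

The sum over rows is $O(T'^3\varepsilon^4/(n^2m))$, which is small when $T'\le cn^{2/3}m^{1/3}/\varepsilon^{4/3}$. ∎

### C.2 One draw

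By C.1, we may assume that $T\ge c_0\sqrt N/\varepsilon^2$ and that $N$ exceeds a large constant. Arrange the $n\times m$ table so that it has at most $\sqrt N$ columns.

Let $\hat p$ be the empirical distribution of $T$ uniform draws, with marginals $\hat p_1,\hat p_2$. Pair the cells within each row, obtaining at least $N/3$ pairs, and let $Y$ be the sum of $|\hat p(z)-\hat p(z')|$ over these pairs. Every product $q$ satisfies

$$3\|\hat p-q\|_1\ge\|\hat p-\hat p_1\otimes\hat p_2\|_1\ge Y-\|\hat p_2-\mathrm{unif}\|_1.$$

The count difference $V$ in one pair has $\mathbb EV^2=v:=2T/N$ and $\mathbb EV^4\le v+3v^2$. From $\mathbb E|V|\ge(\mathbb EV^2)^{3/2}/(\mathbb EV^4)^{1/2}$ we obtain

$$\mathbb EY\ge c\min\{1,\sqrt{N/T}\}.$$

The Efron–Stein inequality gives $\operatorname{Var}Y\le2/T$, and $\mathbb E\|\hat p_2-\mathrm{unif}\|_1\le(\sqrt N/T)^{1/2}$. Our assumptions on $N$ and $T$, with $\varepsilon_0$ small, make both errors small relative to $\mathbb EY$. So for $T\le cN/\varepsilon^2$, the distribution $\hat p$ is $\varepsilon$-far from every product with probability at least $0.9$.

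Point-mass sources at the observed draws have average $\hat p$ and produce exactly the observed data. A valid test must therefore reject each such data set with probability at least $2/3$. It then rejects uniform sources with probability at least $0.6$, a contradiction. ∎
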